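# An L log L Threshold for Thompson Sampling in Parameterized MDPs with Uninformative Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gimelfarb and Kim proved that Thompson sampling has average regret $O(T^{-1})$ in finite parameterized MDPs with an informative state that is visited at least as often as under some ergodic policy. We determine how far this guarantee extends, in terms of that policy's return time $\tau$. With finitely many parameters, bounded mean rewards and countably many states, it holds for all models dominated by $\tau$ if and only if $\mathbb E[\tau\log\tau]<\infty$. The same threshold governs certainty equivalence, whereas sampling only at the informative state needs just $\mathbb E\tau<\infty$.

We also find the worst-case constant in the $O(T^{-1})$, for a fixed number of parameters, a uniform prior and Bellman-optimal policies. It has order $\varepsilon^{-1}\mathbb E[\tau\log(1+\delta\tau)]$, where $\varepsilon\le1/8$ measures the information per visit and $\delta\le\sqrt\varepsilon$ bounds the cost per period of following a wrong parameter. The minimax constant has order $\varepsilon^{-1}\delta\,\mathbb E\tau$.

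## I. Introduction

In a parameterized Markov decision process (PMDP), some actions may reveal nothing about the unknown parameter. A closed server, for example, observes no arrivals. Thompson sampling (TS) [1] controls such a system by drawing a parameter from the posterior in every period and acting optimally for the draw.

Kim [2] obtained average regret $O(T^{-1})$ for TS when every action is informative. Gimelfarb and Kim [3], whose paper is our starting point, allowed uninformative actions. They require an informative state $s^*$ and an ergodic policy that visits $s^*$ no more often than any policy built from optimal actions. Their state space is finite and their constants are unspecified. This leaves open whether ergodicity alone suffices, and whether TS attains the best constant.

Both answers are negative, and we give matching upper and lower bounds. On countable state spaces, the exact requirement is an $L\log L$ condition on the return time to $s^*$. On finite spaces, there are models with $O(D)$ states, satisfying all the assumptions of [3], on which TS has total regret $\Omega(D)$ while $O(1)$ is achievable.

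The better policy is that of Gopalan and Mannor [4], who sample once per return to a reference state and prove logarithmic regret with high probability. For countable state spaces, Adler and Subramanian [5] prove $\tilde O(\sqrt T)$ Bayesian regret for episodic TS under geometric ergodicity, allowing unbounded costs. Adelman et al. [6] extend [2] to discounted problems on Borel spaces. To our knowledge, no earlier work identifies the recurrence needed for bounded regret. Resampling in every period is known to impede exploration [7]. Our lower bounds have a different cause, since in our examples all policies receive the same information.

Section II fixes the model. Section III gives the assumptions, two constructions and the results, which are proved in Section IV. Section V evaluates them for specific return times.

## II. Preliminaries

### A. Parameterized Markov Decision Process

The state space $\mathcal S$ is countable, and the action set $\mathcal A$ and parameter set $\Theta$ are finite. Under $\theta$, action $a$ in state $s$ produces a reward and a next state with joint law $\nu_\theta(s,a)$. For fixed $(s,a)$, these laws are mutually absolutely continuous. The mean reward $r_\theta(s,a)$ lies in $[0,1]$, and we write $r_t=r_\theta(S_t,A_t)$.

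The process starts at a distinguished state $s^*$. Policies may be randomized and history dependent. For each $\theta$ we fix an average-reward optimal stationary policy $\mu_\theta$, with gain $g_\theta$.

**Assumption 1.** Under $\theta$, the chain induced by $\mu_\theta$ has a single recurrent class, which is positive recurrent and aperiodic.

The regret of a policy $\mu$ is
$$\mathrm{Reg}_\theta(T)=\mathbb E_\theta^{\mu_\theta}\sum_{t<T}r_t-\mathbb E_\theta^{\mu}\sum_{t<T}r_t .$$
Average regret $O(T^{-1})$ means that this quantity is bounded. When $\mathcal S$ is finite, replacing the first term by $Tg_\theta$ changes it by $O(1)$. Throughout, $c$ and $C$ denote positive absolute constants that may change between lines.

### B. Thompson Sampling

Let $\pi_t$ be the posterior obtained from a prior $\pi_0$ of full support, and let $O_t(\theta)=(1-\pi_t(\theta))/\pi_t(\theta)$. A *posterior-driven rule* draws $\hat\theta_t$ from a law determined by $\pi_t$, plays $\mu_{\hat\theta_t}(S_t)$, and satisfies
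$$\mathbb P(\hat\theta_t\ne\theta\mid\text{past})\le O_t(\theta)\quad\text{for every }\theta. \tag{1}$$

TS, which draws $\hat\theta_t\sim\pi_t$, is such a rule. So is the rule that selects a posterior mode, since it can miss $\theta$ only when $\pi_t(\theta)\le1/2$. With a uniform prior, the latter is maximum likelihood certainty equivalence [8].

*Cyclic sampling* [4] draws from the posterior only at visits to $s^*$ and keeps the draw until the next visit.

## III. Sharp Regret Bounds with Uninformative Actions

### A. Assumptions and Examples

Let $\mathcal A^*(s)=\{\mu_\theta(s):\theta\in\Theta\}$. As in [3], a policy is *consistent* if it always plays in $\mathcal A^*(S_t)$. Let $0=T_0<T_1<\cdots$ be the visits to $s^*$, and let $\sigma=\min\{t\ge1:S_t=s^*\}$. Cycle $i$ is the interval $[T_i,T_{i+1})$.

**Assumption 2.** For some $\varepsilon\in(0,1/8]$, all $a\in\mathcal A^*(s^*)$ and all $\theta\neq\vartheta$,
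$$\int\sqrt{d\nu_\theta(s^*,a)\,d\nu_\vartheta(s^*,a)}\le e^{-\varepsilon}.$$

Such an $\varepsilon$ exists exactly when these laws are distinct, which is Assumption 2 of [3].

Fix a positive integer random variable $\tau$ with finite mean whose support has greatest common divisor one. Put $G(n)=\mathbb P(\tau\ge n)$.

**Assumption 3.** For all $\theta$, all consistent $\mu$ and all $n$, $\mathbb P_\theta^\mu(\sigma\ge n)\le G(n)$.

Assumption 3 of [3] asks that every consistent policy accumulate visits to $s^*$ at least as fast as an ergodic policy $\bar\mu$, pathwise. This implies our assumption, with $G$ the maximum over $\theta$ of the return-time tails of $\bar\mu$. Both examples below satisfy the pathwise version as well.

Let $m_\theta(s)$ be the supremum of $\mathbb E^\mu_\theta[\sigma\mid S_0=s]$ over consistent $\mu$. Switching at time $n$ to a nearly maximizing policy shows that, under any consistent policy,
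$$\mathbb E_\theta[m_\theta(S_n);\,\sigma>n]\le\mathbb E(\tau-n)^+. \tag{2}$$
In particular, $m_\theta$ is finite at states reachable by consistent policies. For such states and policies, put
$$v_\theta^\mu(s)=\mathbb E^\mu_\theta\Big[\sum_{t<\sigma}(r_t-g_\theta)\,\Big|\,S_0=s\Big],\qquad h_\theta=v_\theta^{\mu_\theta}.$$
The renewal reward theorem gives $h_\theta(s^*)=0$. The next assumption is used only to determine constants.

**Assumption 4.** At every such state, $v^\mu_\theta\le h_\theta$ for all consistent $\mu$. Moreover, for some $\delta\in(0,1]$, $h_\theta-v_\theta^{\mu_\vartheta}\le\delta m_\theta$ for all $\theta,\vartheta$.

The first part is Bellman optimality. On a finite state space it holds whenever $\mu_\theta$ solves the average-reward optimality equation. The second part says that following a wrong parameter to the end of a cycle costs at most $\delta$ times the longest expected remaining time. It always holds with $\delta=1$.

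For a consistent policy, the regret over $N$ cycles is
$$R_N(\theta)=\sum_{i<N}\mathbb E_\theta\sum_{T_i\le t<T_{i+1}}(g_\theta-r_t),\qquad 1\le N\le\infty.$$

In both examples, $\Theta=\mathcal A=\{+,-\}$ and the prior is uniform. Cycle lengths are independent copies of $\tau$, unaffected by the actions. All policies therefore visit $s^*$ at the same times, so Assumptions 1 and 3 hold, and maximizing the expected reward per cycle is optimal. A *$\gamma$-coin* is an independent sign $\xi$ with $\mathbb P_\theta(\xi=\theta)=(1+\gamma)/2$.

**Example 1 (Tool changes).** Let $\delta\le\sqrt\varepsilon$, and set
$$\gamma=\sqrt{2\varepsilon},\qquad b=\frac{\delta}{2\gamma},\qquad q_j=\frac\delta4\Big(2-\frac1j\Big).$$
At $s^*$, action $a$ earns $1-b\,\mathbf 1\{\xi\ne a\}$ for a $\gamma$-coin $\xi$. The cycle length $n$ is then drawn and revealed. If $n\le2$, nothing more is earned. Otherwise a job begins with a uniformly random tool $x\in\{+,-\}$ and passes through two phases.

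- *Set-up* lasts $k=\lfloor(n-1)/2\rfloor$ periods and pays nothing. In its $j$th period, an action different from the current tool changes the tool and spoils the job with probability $q_j$.
- *Production* lasts $\ell=n-1-k$ periods. A new $\gamma$-coin $\xi'$ is revealed on entry. Each period pays $0$ if the job is spoiled, and $1-b\,\mathbf 1\{\xi'\ne\text{tool}\}$ otherwise.

The state records $n$, the elapsed time, the tool or the fact of spoilage, and $\xi'$ once revealed. Actions have no other effect. Note that $\ell\ge k\ge n/4$.

The policy that always changes tools induces an ergodic chain on all these states and serves as $\bar\mu$. Assumption 2 holds because $\sqrt{1-\gamma^2}\le e^{-\varepsilon}$. All one-step likelihood ratios lie in $[1/3,3]$.

Tool $\theta$ earns on average $w=1-b(1-\gamma)/2\in[3/4,1]$ per production period, and tool $-\theta$ earns $w-\delta/2$. The risks $q_j$ increase strictly and stay below $\delta/2$. Hence a wrong tool should be changed at once and a right tool kept, so $\mu_\theta\equiv\theta$ is optimal from every state. Following $\mu_{-\theta}$ loses $\delta/2$ at $s^*$ and at most $\delta/2+\sup_jq_j=\delta$ per production period. Thus Assumption 4 holds. ∎

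**Example 2 (A misleading forecast).** Suppose $\mathbb E[\tau\log\tau]=\infty$. Put $f_j=\mathbb P(\lfloor\log_2\tau\rfloor=j)$ and $p=\mathbb P(\tau\ge2)$. Since $\mathbb E\tau<\infty$, we can choose $j_0\ge4$ such that
$$2^{j+1}f_j<p\quad\text{and}\quad 3j^3e^{j/4}2^{-j}\le\tfrac12\qquad(j\ge j_0). \tag{3}$$
Let $\mathcal J=\{j\ge j_0:f_j\ge4^{-j}\}$. The series $\sum_j j2^jf_j$ diverges, and its terms outside $\mathcal J$ have a finite sum. Hence
$$\sum_{j\in\mathcal J}j2^jf_j=\infty. \tag{4}$$

At $s^*$ the reward is $\mathbf 1\{\xi=+\}$ for a $\frac12$-coin $\xi$, so Assumption 2 holds with $\varepsilon=1/8$. If the cycle length $n$ is at least 2, the next state shows only a forecast $Y\in\mathcal J\cup\{0\}$. For $j\in\mathcal J$,
$$\mathbb P_+(Y=j\mid n)=\tfrac12\mathbf 1\{\lfloor\log_2n\rfloor=j\}+4^{-j},\qquad \mathbb P_-(Y=j\mid n)=j^{-3},$$
and the remaining mass is on $0$.

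The only decision in the cycle is made at the forecast. Action $-$ earns 1 immediately. Action $+$ earns 1 in each of the remaining $n-2$ periods if $\lfloor\log_2n\rfloor=Y$, and nothing otherwise. The transition out of the forecast state draws $n$ from its conditional law given $Y$. Later states record the remaining time and whether payments are due.

Always playing $+$ serves as $\bar\mu$. For $j\in\mathcal J$,
$$\tfrac12f_j\le\mathbb P_+(Y=j)\le\tfrac32f_j,\qquad \mathbb P_+(\lfloor\log_2n\rfloor=j\mid Y=j)\ge\tfrac13. \tag{5}$$
At forecast $j$, action $+$ is therefore worth at least $(2^j-2)/3>1$ under $+$. Under $-$ it is worth at most $2^{j+1}f_j/p<1$. Thus $\mu_\theta(j)=\theta$, while both policies play $-$ at forecast $0$.

All one-step Kullback–Leibler divergences are finite, as [3] requires. At $s^*$ this follows from $4^{-j}/2\le\mathbb P_+(Y=j)\le2^{-j}$ and $\mathbb P_-(Y=j)=pj^{-3}$. At each forecast, the likelihood ratio takes at most two values. ∎

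### B. Exact Threshold and Constants

Define
$$\Phi(x)=\mathbb E[\tau\min(1,x\tau)],\qquad \Psi_N(\varepsilon,\delta)=\mathbb E\Big[\tau\min\Big\{N,\ N\delta\tau,\ \frac{\log(1+\delta\tau)}{\varepsilon}\Big\}\Big].$$

The difficulty in the upper bounds is that the posterior can move within a cycle. Wrong draws may then concentrate in states from which the return to $s^*$ is long, as happens in Example 2. The following estimate controls this effect by applying Assumption 3 under the false parameters as well as the true one.

**Proposition 1.** Under Assumption 3, run a posterior-driven rule with true parameter $\theta$. Mark each period $t<\sigma$ with $\hat\theta_t\ne\theta$ independently with probability $\kappa\in(0,1]$. Let $\rho$ be the first marked period, or $\infty$ if there is none. Then, with $\lambda=\min(1,\sqrt{O_0(\theta)})$,
$$\mathbb E_\theta[m_\theta(S_\rho);\,\rho<\infty]\le2\Phi(\kappa\lambda).$$

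Our main result locates the boundary of the $O(T^{-1})$ guarantee.

**Theorem 2.**

(a) If $\mathbb E[\tau\log\tau]<\infty$, then under Assumptions 1–3 every posterior-driven rule has $\mathrm{Reg}_\theta(T)\to R_\infty(\theta)<\infty$ for all $\theta$.

(b) If $\mathbb E[\tau\log\tau]=\infty$, then every posterior-driven rule has $\mathrm{Reg}_+(T)\to\infty$ in Example 2. The regret of TS also diverges, under both parameters, in Example 1, where likelihood ratios are bounded.

(c) Under Assumptions 1–3, cyclic sampling has $\mathrm{Reg}_\theta(T)\to R_\infty(\theta)<\infty$ in either case.

For $K\ge2$, let $\mathcal M$ be the class of PMDPs with at most $K$ parameters and a uniform prior that satisfy Assumptions 1–4 with the given $\tau,\varepsilon,\delta$. The next two theorems hold for every $1\le N\le\infty$.

**Theorem 3.** On every model in $\mathcal M$, every posterior-driven rule satisfies
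$$R_N(\theta)\le C\log K\;\Psi_N(\varepsilon,\delta).$$
If $\delta\le\sqrt\varepsilon$, then in Example 1 TS has $R_N(\theta)\ge c\,\Psi_N(\varepsilon,\delta)$ for both $\theta$.

**Theorem 4.** On every model in $\mathcal M$, cyclic sampling satisfies
$$R_N(\theta)\le C\log K\;\delta\,\mathbb E[\tau]\min(N,1/\varepsilon).$$
If $\delta\le\sqrt\varepsilon$, then in Example 1 every policy has $\max_\theta R_N(\theta)\ge c\,\delta\,\mathbb E[\tau]\min(N,1/\varepsilon)$.

Taking $N=\infty$ gives the two constants stated in the abstract.

## IV. Proofs of Theoretical Results

We drop the subscript of the true parameter when it is fixed. Three tools are borrowed: the martingale property of posterior odds, used for TS in [9]; root-likelihood martingales, as in [10]; and the decomposition of regret into Bellman gaps, as in [11].

### A. Proof of Proposition 1

Let $W_t=\{t<\sigma,\ \hat\theta_t\ne\theta\}$. By (1) and a change of measure,
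$$\mathbb P_\theta(W_t)\le\mathbb E_\theta[O_t;\,\sigma>t]=\sum_{\vartheta\ne\theta}\frac{\pi_0(\vartheta)}{\pi_0(\theta)}\mathbb P_\vartheta(\sigma>t)\le O_0\,G(t+1).$$
Also $\mathbb P_\theta(W_t)\le G(t+1)$. Therefore
$$\mathbb P_\theta(W_t)\le\lambda^2G(t+1). \tag{6}$$

Fix $\alpha\in(0,1)$. For each reachable $s$, choose a consistent policy $\mu^s$ whose expected return time from $s$ is at least $\alpha m(s)$. Let $\sigma'$ be the return time of the policy that follows the rule before $\rho$ and follows $\mu^{S_\rho}$ from $\rho$ on. Then
$$\alpha\,\mathbb E[m(S_\rho);\rho<\infty]\le\mathbb E[\sigma'-\rho;\rho<\infty]=\sum_{n\ge1}x_n,\qquad x_n=\mathbb P(\rho<n\le\sigma').$$

This policy is consistent, so $x_n\le G(n)$. For a second bound, let $\sigma^{(t)}$ be the return time when the switch is made at the fixed time $t<n$ instead. The marks are independent, so Assumption 3 and (6) give
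$$\mathbb P(\rho=t,\ \sigma'\ge n)\le\kappa\,\mathbb P(W_t,\ \sigma^{(t)}\ge n)\le\kappa\min\{G(n),\lambda^2G(t+1)\}.$$
Summing over $j=t+1$ and splitting at $\lambda n$ yields
$$x_n\le\kappa\lambda n\,G(n)+\kappa\lambda^2\sum_{j>\lambda n}G(j). \tag{7}$$

Use (7) when $\kappa\lambda n<1$, and $x_n\le G(n)$ otherwise. A given $j$ then enters the last sum for at most $\min(j,1/\kappa)/\lambda$ values of $n$. Hence
$$\sum_nx_n\le\sum_nG(n)\min(1,\kappa\lambda n)+\lambda\sum_jG(j)\min(1,\kappa j)\le2\sum_nG(n)\min(1,\kappa\lambda n).$$
The final sum equals $\mathbb E\sum_{n\le\tau}\min(1,\kappa\lambda n)$, which is at most $\Phi(\kappa\lambda)$. Let $\alpha\uparrow1$. ∎

### B. Summing over Cycles

**Lemma 5.** For $x>0$, $0<\eta\le5$ and $1\le N\le\infty$, the sum $\sum_{i<N}\min(1,xe^{-\eta i})$ lies between absolute constant multiples of $\min\{N,Nx,\eta^{-1}\log(1+x)\}$.

*Proof.* The sum is at most $N\min(1,x)$. Since $\min(1,y)\le2y/(1+y)$, comparison with an integral also bounds it by
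$$\min(1,x)+2\eta^{-1}\log(1+x)\le12\eta^{-1}\log(1+x).$$
Conversely, every term with $i\le\eta^{-1}\max(1,\log x)$ is at least $\min(1,x)/e$. The lower bound follows because $\min(1,x)\max(1,\log x)\ge\frac12\log(1+x)$. ∎

Put $\lambda_i=\min(1,\sqrt{O_{T_i}})$, $B=\sum_{\vartheta\ne\theta}\sqrt{\pi_0(\vartheta)/\pi_0(\theta)}$ and $\beta=\max(1,\log B)$. On $\mathcal M$ we have $\beta\le2\log K$.

**Lemma 6.** Under Assumptions 2 and 3, every consistent policy satisfies, for $\kappa\in(0,1]$,
$$\sum_{i<N}\mathbb E\lambda_i\le C\beta\min(N,1/\varepsilon),\qquad \sum_{i<N}\mathbb E\Phi(\kappa\lambda_i)\le C\beta\,\Psi_N(\varepsilon,\kappa).$$

*Proof.* Let $Q_t$ be the square root of the likelihood ratio of $\vartheta$ to $\theta$, and let $I_t$ count the visits to $s^*$ before $t$. The conditional mean of $Q_{t+1}/Q_t$ is at most 1 by Cauchy–Schwarz, and at most $e^{-\varepsilon}$ at $s^*$. Thus $Q_te^{\varepsilon I_t}$ is a nonnegative supermartingale, and optional stopping gives $\mathbb EQ_{T_i}\le e^{-\varepsilon i}$.

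By subadditivity of the square root and the inequality $\min(1,y)\le y^{1/\beta}$,
$$\mathbb E\lambda_i\le\min(1,Be^{-\varepsilon i})\le e\cdot e^{-\varepsilon i/\beta}.$$
The function $\Phi$ is nondecreasing and concave with $\Phi(0)=0$, so $\mathbb E\Phi(\kappa\lambda_i)\le e\,\Phi(\kappa e^{-\varepsilon i/\beta})$. Apply Lemma 5 with $\eta=\varepsilon/\beta$, first with $x=1$ and then with $x=\kappa\tau$. ∎

### C. Proof of Theorem 3

*Upper bound.* Define the Bellman gap
$$\Delta(s,a)=h(s)+g-r(s,a)-\mathbb E[h(S_1)\mid S_0=s,A_0=a].$$
This is the loss from playing $a$ once and then following $\mu_\theta$. It vanishes for $a=\mu_\theta(s)$. By Assumption 4,
$$0\le\Delta(s,\mu_\vartheta(s))\le h(s)-v^{\mu_\vartheta}(s)\le\delta m(s).$$

Mark periods with $\kappa=\delta$, and let $\zeta=\min(\rho,\sigma,n)$. Telescoping gives
$$\mathbb E\sum_{t<\zeta}(g-r_t)=\mathbb E\sum_{t<\zeta}\Delta(S_t,A_t)+\mathbb Eh(S_\zeta).$$
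All terms are integrable by (2), since $|h|\le m$. On $\{\zeta<\sigma\}$, the rest of the cycle contributes at most $g\,m(S_\zeta)$ in conditional expectation. Also $h\le(1-g)m$ and $h(s^*)=0$. Letting $n\to\infty$ and using (2), we obtain
$$R_1\le\sum_{t\ge0}\delta\,\mathbb E[m(S_t);\,W_t,\ \rho\ge t]+\mathbb E[m(S_\rho);\rho<\infty].$$

On $W_t\cap\{\rho\ge t\}$, period $t$ is marked with probability $\delta$. The two terms on the right are therefore equal, and Proposition 1 gives $R_1\le4\Phi(\delta\lambda_0)$.

At time $T_i$ the rule restarts with prior $\pi_{T_i}$, so cycle $i$ contributes at most $4\mathbb E\Phi(\delta\lambda_i)$. Lemma 6 completes the bound.

*Lower bound.* In Example 1, condition on all cycle lengths, and let cycle $i$ have length $n$. Let $d_i$ be the conditional expected reward of $\mu_\theta$ in this cycle minus that of TS. Then $R_N=\sum_{i<N}\mathbb Ed_i$. The initial period and each production period contribute nonnegatively to $d_i$.

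At any decision in cycle $i$, a fixed number $M\le2i+1$ of coins has been seen. The posterior log-odds $Z$ is their sum multiplied by $\log\frac{1+\gamma}{1-\gamma}\le3\gamma$. Hence
$$\mathbb E|Z|\le3\gamma(\gamma M+\sqrt M)\le\tfrac32+9\varepsilon M\le3+18\varepsilon i.$$
By Markov's inequality, the smaller posterior mass $u=1/(1+e^{|Z|})$ satisfies
$$\mathbb P\big(u\ge\tfrac12e^{-6-36\varepsilon i}\big)\ge\tfrac12. \tag{8}$$

If $n\le2$, the decision at $s^*$ gives $d_i\ge\frac\delta2\mathbb Eu$.

If $n\ge3$, the posterior is constant during set-up. While the job is unspoiled, TS changes tools with probability at least $u$ in each period. It therefore spoils the job with probability at least
$$1-(1-\delta u/4)^k\ge\tfrac12\min(1,\delta uk/4).$$
With probability $1/2$, independently of $u$, the initial tool is $\theta$. In that case $\mu_\theta$ earns $w\ell$ in expectation, whereas TS earns at most $w\ell$ times the probability of no spoilage.

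In both cases, (8) gives $d_i\ge c\,n\min(1,\delta ne^{-36\varepsilon i})$. Average over $n$ and apply Lemma 5 with $\eta=36\varepsilon$. ∎

The accumulation of small errors during set-up resembles the compounding of errors in imitation learning [12].

### D. Proof of Theorem 2

*Parts (a) and (c).* Let $V(u)$ be the expected reward of $\mu_\theta$ over $u$ periods, with $V(u)=0$ for $u\le0$. Its increments lie in $[0,1]$ and converge to $g$ by Assumption 1. For the policy under study, started with prior $\pi$, put
$$D_\pi(u)=V(u)-\mathbb E\Big[\sum_{t<\min(\sigma,u)}r_t+V(u-\sigma)\Big].$$
Telescoping over cycles gives
$$\mathrm{Reg}(T)=\sum_{i\ge0}\mathbb E\,D_{\pi_{T_i}}(T-T_i). \tag{9}$$

The difference $V(u)-V(u-\sigma)$ lies in $[0,\sigma]$ and tends to $g\sigma$. By dominated convergence, the $i$th term of (9) tends to the $i$th term of $R_\infty$. It remains to bound these terms by a summable sequence, uniformly in $T$.

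For a posterior-driven rule, mark periods with $\kappa=1$. The rule agrees with $\mu_\theta$ before $\rho$, and the analogue of $D_\pi$ for $\mu_\theta$ is zero by the strong Markov property. On $\{\rho<\infty\}$, under either continuation,
$$\Big|\sum_{\rho\le t<\min(\sigma,u)}r_t+V(u-\sigma)-V(u-\rho)\Big|\le\sigma-\rho.$$
Consequently $|D_\pi(u)|\le2\mathbb E[m(S_\rho);\rho<\infty]$. By Proposition 1, the $i$th term of (9) is at most $4\mathbb E\Phi(\lambda_i)$ in absolute value. By Lemma 6, these bounds sum to at most $C\beta\varepsilon^{-1}\mathbb E[\tau\log(1+\tau)]$. This proves (a).

Cyclic sampling follows $\mu_\theta$ throughout cycle $i$, except with conditional probability at most $1-\pi_{T_i}(\theta)\le\lambda_i$. Its $i$th term is therefore at most $\mathbb E[\tau]\,\mathbb E\lambda_i$ in absolute value. Lemma 6 proves (c).

*Part (b).* In Example 1, given the cycle lengths, every period has nonnegative expected loss. Monotone convergence and Theorem 3 give $\mathrm{Reg}(T)\uparrow R_\infty\ge c\Psi_\infty(\varepsilon,\delta)=\infty$ for TS.

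Now take Example 2 with true parameter $+$. Whatever the actions, a cycle reveals exactly $(\xi,Y,n)$, where we set $Y=0$ if $n=1$. Its log-likelihood ratio in favour of $+$ is at most
$$X=\log6+3\log\max(Y,1).$$
By (3) and (5), $L=\mathbb E_+X$ is finite. Fix $j\in\mathcal J$ and $0\le i\le j/(8L)$. By Markov's inequality, with probability at least $1/2$ the ratio $\pi(+)/\pi(-)$ at time $T_i$ is at most $e^{2Li}\le e^{j/4}$.

Independently of this event, cycle $i$ produces forecast $j$ with probability at least $f_j/2$. After the coin and the forecast, the ratio is then at most
$$e^{j/4}\cdot3\cdot\frac{3f_j/2}{pj^{-3}}\le3j^3e^{j/4}2^{-j}\le\tfrac12.$$
By (1), applied to the parameter $-$, the rule plays $-$ with probability at least $1/2$. By (5), it then forgoes expected payments of at least $(2^j-2)/3$.

Summing over $i$ and $j$, the total expected payments forgone are at least
$$\sum_{j\in\mathcal J}\frac{j}{8L}\cdot\frac12\cdot\frac{f_j}2\cdot\frac12\cdot\frac{2^j-2}3,$$
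which is infinite by (4). Each wrong decision gains only one unit. By (6) and Lemma 6, the expected number of wrong decisions is at most $\sum_i\mathbb E\lambda_i<\infty$. Monotone convergence, applied to the forgone payments, gives $\mathrm{Reg}_+(T)\to\infty$. ∎

### E. Proof of Theorem 4

By Assumption 4, a wrong draw costs cyclic sampling at most $\delta m(s^*)\le\delta\,\mathbb E\tau$. Lemma 6 gives the upper bound.

For the lower bound we use Le Cam's inequality [13, Lemma 2.3]. It states that the two error probabilities of any test between laws $P$ and $Q$ sum to at least $\frac12(\int\sqrt{dP\,dQ})^2$.

Take any policy in Example 1 and condition on the cycle lengths. Consider a cycle $i\le1/\varepsilon$, of length $n$. The decisions in this cycle depend on $\theta$ only through at most $3/\varepsilon$ coins. The error probabilities of any guess of $\theta$ formed from these decisions and the initial tool therefore sum to at least
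$$\tfrac12(1-2\varepsilon)^{3/\varepsilon}\ge\tfrac12e^{-12}.$$

If $n\le2$, take the action at $s^*$ as the guess. An error costs $\delta/2$.

If $n\ge3$, guess the initial tool $x$ if the policy never changes it, and guess $-x$ otherwise. Once a change is attempted, the expected reward per production period is at most $(1-q_1)w$. The policy $\mu_\theta$ earns $w$ if $x=\theta$ and $(1-q_1)w$ if $x=-\theta$. A correct guess thus has nonnegative loss, and a wrong guess loses at least
$$\ell\min\{q_1w,\ \delta/2-q_1w\}\ge\delta n/32.$$

The losses in cycle $i$ under the two parameters therefore sum to at least $c\delta n$. Average over $n$ and sum over $i<N$ with $i\le1/\varepsilon$. ∎

## V. Illustrative Examples

The following evaluations are analytic consequences of the theorems.

*Finite models.* Let $\tau$ be uniform on $\{D,D+1\}$ with $D\ge3$, and take $\varepsilon=1/8$ and $\delta=1/D$. Example 1 then has two parameters, two actions and $O(D)$ states, and it satisfies every assumption of [3]. The limiting regret of TS is at least $cD$, while that of cyclic sampling is at most $C$.

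This gap between worst-case constants is the largest possible in order. Indeed,
$$\Psi_N(\varepsilon,\delta)\le\delta\,\mathbb E[\tau^2]\min(N,1/\varepsilon).$$
For fixed $K$ and $\delta\le\sqrt\varepsilon$, TS is therefore within a factor $O(\mathbb E[\tau^2]/\mathbb E\tau)$ of minimax.

*The two sides of the threshold.* Let $\mathbb P(\tau=n)\propto n^{-2}(\log n)^{-a}$ for $n\ge2$. If $1<a\le2$, both examples meet the three assumptions of [3] on a countable state space, yet the $O(T^{-1})$ conclusion fails. If $a>2$, the conclusion holds in every model satisfying Assumptions 1–3.

In the latter case, the exponential posterior convergence from which [3] derives its regret bound can fail. The first cycle of Example 1 reveals at most two coins, so
$$\mathbb E_\theta[1-\pi_t(\theta)]\ge\mathbb P(\tau>t)/10,$$
and the right side has order $t^{-1}(\log t)^{-a}$.

## VI. Conclusion

For finitely many parameters and bounded mean rewards, the $O(T^{-1})$ guarantee of [3] extends to all countable models dominated by $\tau$ exactly when $\mathbb E[\tau\log\tau]<\infty$. Using the posterior mode leaves this threshold unchanged, while holding each draw for a whole cycle removes it. The constants in Theorems 3 and 4 are sharp for $\delta\le\sqrt\varepsilon$, up to absolute constants and a factor $\log K$. We have not determined the sharp dependence on $K$, or the sharp constants when $\delta>\sqrt\varepsilon$.

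## References

[1] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25, 1933.

[2] M. J. Kim. Thompson sampling for stochastic control: The finite parameter case. *IEEE Trans. Automatic Control*, 62(12), 2017.

[3] M. Gimelfarb and M. J. Kim. Thompson sampling for parameterized Markov decision processes with uninformative actions. arXiv:2305.07844, 2023.

[4] A. Gopalan and S. Mannor. Thompson sampling for learning parameterized Markov decision processes. *COLT*, 2015.

[5] S. Adler and V. Subramanian. Bayesian learning of optimal policies in Markov decision processes with countably infinite state-space. arXiv:2306.02574, 2023.

[6] D. Adelman, C. Keceli and A. V. Olivares-Nadal. Thompson sampling for infinite-horizon discounted decision processes. arXiv:2405.08253, 2024.

[7] D. Russo, B. Van Roy, A. Kazerouni, I. Osband and Z. Wen. A tutorial on Thompson sampling. *Foundations and Trends in Machine Learning*, 11(1), 2018.

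[8] P. Mandl. Estimation and control in Markov chains. *Advances in Applied Probability*, 6, 1974.

[9] C.-Y. Liu and L. Li. On the prior sensitivity of Thompson sampling. arXiv:1506.03378, 2015.

[10] S. Walker. New approaches to Bayesian consistency. *Annals of Statistics*, 32(5), 2004.

[11] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[12] S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
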